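# Spurious Attractors of Newton's Method in Low-Rank Matrix Sensing Near the Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Newton's method has been proposed for recovering a low-rank matrix from barely more samples than the dimension $D$ of the corresponding manifold. Its known convergence regions are small, and this paper bounds how much they can be enlarged. We consider an $n\times n$ matrix of fixed rank and fixed singular values, observed through $(1+\epsilon)D$ Gaussian measurements, where $\epsilon$ is a small constant and $n\to\infty$. The resulting polynomial equations have a unique solution. Nevertheless, we show that with high probability Newton's method has exponentially many wrong attracting fixed points, each a strict local minimum of the least-squares cost. The nearest one lies at a distance between the orders $\sqrt{\epsilon}$ and $\sqrt{\epsilon\log(1/\epsilon)}$ from the true matrix. Hence, no convergence radius can exceed the latter order. Among matrices with nonzero singular values in $[\epsilon^2,\epsilon^{-2}]$, the number of wrong attractors is $2^{(1/2+O(\epsilon\log(1/\epsilon)))D}$. The existence results also hold for measurement matrices with independent uniform entries, and the same points attract alternating minimization.**

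***Index Terms*—Matrix sensing, Newton's method, polynomial equations, convergence region, spurious local minima, sampling rate.**

## I. Introduction

THIS paper studies the recovery of an $n\times n$ matrix of rank $r$ from $L$ linear measurements, i.e., the matrix sensing problem. The available techniques for this problem and for matrix completion include nuclear norm minimization [2], [3], alternating minimization [4] and Newton-type iterations [1], [5], [6]. The manifold of rank-$r$ matrices has dimension $D=r(2n-r)$, and $D+1$ Gaussian measurements already determine a given matrix [7].

Ashraphijuo, Wang and Zhang [1] proposed to approach this bound by writing each sample as a polynomial equation in the factors of the matrix and applying Newton's method. Their convergence radius is at most proportional to the smallest singular value of a square submatrix of the Jacobian at the solution. With $L=(1+\epsilon)D$ Gaussian measurements, even the whole measurement operator has smallest singular value about $\epsilon/2$ on the tangent space, so guarantees of this kind vanish with $\epsilon$. Since the solution is unique, this could be a weakness of the analysis alone.

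Existing results do not settle the matter. Spurious local minima are excluded under restricted isometry conditions [8], [9], which require $L$ to be a sufficiently large multiple of $D$. They do occur for specially designed operators [10], and in exponential number for specially designed completion instances [11]. The effect of oversampling on the local condition number is studied experimentally in [12]. To our knowledge, no spurious local minimum has been proved to exist for Gaussian measurements with $L>D$ in high dimension.

In this paper, we show that the convergence region itself shrinks with $\epsilon$. For fixed rank and singular values, a small fixed $\epsilon$, and Gaussian measurements, the following hold with high probability as $n\to\infty$.

- Newton's method has wrong attractors within distance $O(\sqrt{\epsilon\log(1/\epsilon)})$ of the true matrix, and none within distance $c\sqrt\epsilon$.
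- For radii $x$ between the first of these distances and a constant, there are $e^{\Theta(x^2D)}$ wrong attractors within distance $x$.
- In a wide compact range of singular values, their number is $2^{(1/2+O(\epsilon\log(1/\epsilon)))D}$. This is essentially the square root of the Bézout number of $D$ quadratic equations.

A square-root law for the mean number of real roots of random square systems is due to Shub and Smale [13]. Our upper bounds use the Kac–Rice method, as do the counts of critical points in [14], [15]. For existence, we use a second moment computation, as Montanari and Subag [16] do for random equations on the sphere, and we amplify the resulting probability by concentration, an idea of Frieze [17]. Our system is overdetermined, so we construct many well-conditioned approximate solutions and show that each has an attractor next to it.

Section II describes the model and the fixed points of the iteration. Section III constructs the attractors, and Section IV proves the converse bounds. Section V treats uniform measurements and alternating minimization, and Section VI lists what remains open.

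## II. Matrix Sensing

### A. Background

Let $\mathcal M$ denote the manifold of real $n\times n$ matrices of rank $r$. Let $\mathbf U\in\mathcal M$ have singular values $1=\sigma_1\ge\dots\ge\sigma_r>0$, and assume that its first $r$ rows are independent. We observe $\mathcal A(\mathbf U)$, where
$$\mathcal A(\mathbf Z)=[\langle \mathbf M_1,\mathbf Z\rangle,\dots,\langle \mathbf M_L,\mathbf Z\rangle]^\top$$
and the entries of the $\mathbf M_i$ are i.i.d. $\mathcal N(0,1/L)$.

The method of [1] uses the canonical decomposition $\mathbf Z=\mathbf X\mathbf Y$ with $\mathbf X(1:r,:)=\mathbf I_r$. It collects the unknown entries in $\mathbf z\in\mathbb R^D$, sets $\mathbf p(\mathbf z)=\mathcal A(\mathbf X\mathbf Y-\mathbf U)$, and iterates
$$\mathbf z_{k+1}=\mathbf z_k-(\nabla\mathbf p(\mathbf z_k))^\dagger\,\mathbf p(\mathbf z_k).\tag{1}$$
We define the *convergence radius* as the supremum of all $x$ such that $\mathbf X_k\mathbf Y_k\to\mathbf U$ for Lebesgue-almost every start with $\|\mathbf X_0\mathbf Y_0-\mathbf U\|_F<x$.

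Throughout, $r$, the $\sigma_a$ and $\epsilon\in(0,1)$ are fixed, while $n\to\infty$ and $L/D\to1+\epsilon$. We write $s=L-D$. The positive constants $c,C,\epsilon_0$ depend only on $r$ and $\sigma_r$, and $c,C$ may change from line to line. Terms $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### B. Fixed Points of the Iteration

Fix $\mathbf Z\in\mathcal M$, and choose orthonormal bases in which $\mathbf Z=\mathrm{diag}(\boldsymbol\Sigma_Z,\mathbf 0)$. The tangent space $T_Z$ consists of the matrices $\mathbf E$ below, and $\mathcal M$ is locally the graph $\mathbf Z+\mathbf E+N(\mathbf E)$, where
$$\mathbf E=\begin{bmatrix}\mathbf E_0&\mathbf E_2\\ \mathbf E_1&\mathbf 0\end{bmatrix},\qquad N(\mathbf E)=\begin{bmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf E_1(\boldsymbol\Sigma_Z+\mathbf E_0)^{-1}\mathbf E_2\end{bmatrix}.\tag{2}$$
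The values of $N$ and of its derivative have rank at most $2r$. If $\sigma_r(\mathbf Z)\ge\sigma_r$ and $\|\mathbf E\|_F\le\sigma_r/2$, then
$$\|N(\mathbf E)\|_F\le\|\mathbf E\|_F^2/\sigma_r,\qquad \|dN(\mathbf E)\|\le C\|\mathbf E\|_F.\tag{3}$$

The fixed points of (1) are the stationary points of $f(\mathbf Z)=\frac12\|\mathcal A(\mathbf Z-\mathbf U)\|_2^2$ on $\mathcal M$ that have a canonical decomposition. Define
$$\mathbf J=\mathcal A|_{T_Z},\qquad \mathbf G=\mathbf J^\top\mathbf J,\qquad \mathbf y=\mathcal A(\mathbf Z-\mathbf U),$$
and let $\boldsymbol\Xi$ be the component of $\mathcal A^*\mathbf y$ in $T_Z^\perp$, i.e., its lower right block. By (2), the Hessian of $f$ at a stationary point is $\mathbf G+\mathbf H$, where
$$\langle\mathbf E,\mathbf H\mathbf E\rangle=2\langle\boldsymbol\Xi,\mathbf E_1\boldsymbol\Sigma_Z^{-1}\mathbf E_2\rangle.\tag{4}$$
The same curvature term appears in [12].

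At a stationary point, $\mathbf G$ and the Hessian change by the same congruence under a change of coordinates. Hence, if $\mathbf J$ is injective, the derivative of the map (1) is similar to $\mathbf I-\mathbf G^{-1}(\mathbf G+\mathbf H)=-\mathbf G^{-1}\mathbf H$.

*Definition 1:* A *spurious attractor* is a fixed point $\mathbf Z\ne\mathbf U$ of (1) at which $\mathbf J$ is injective and $\mathbf G^{-1}\mathbf H$ has spectral radius less than one.

By Ostrowski's theorem [18], (1) converges to such a point from every start in a neighborhood of it. Moreover, $\mathbf G+\mathbf H\succ0$ there, so the point is a nondegenerate local minimum of $f$.

*Lemma 1:* Let $L>D$. With probability one, $\mathbf U$ is the only zero of $f$ on $\mathcal M$. Moreover, every stationary point $\mathbf Z\ne\mathbf U$ satisfies $\mathbf U\notin T_Z$, has $\mathbf J$ injective, and has a canonical decomposition.

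*Proof:* All sets involved are semialgebraic. Therefore, a condition on $\mathcal A$ of codimension at least $d$ for each $\mathbf Z$ almost surely fails throughout any family of matrices $\mathbf Z$ of dimension less than $d$.

For $\mathbf Z\neq\mathbf U$, the condition $\mathbf y=\mathbf 0$ has codimension $L>D$, which gives the first claim. If $\mathbf U\in T_Z$, then $\mathbf Z-\mathbf U\in T_Z$, and stationarity forces $\mathbf y=\mathbf 0$.

If $\mathbf U\notin T_Z$, then $\mathbf J$ and $\mathbf y$ can be prescribed freely. The conditions $\mathrm{rank}\,\mathbf J=D-j$ and $\mathbf J^\top\mathbf y=\mathbf 0$ have codimension $j(s+j)+D-j$. This exceeds $D$ for $j\ge1$ and equals $D$ for $j=0$. Finally, the matrices without a canonical decomposition form a set of dimension less than $D$. ■

The next lemma turns an approximate solution into an attractor. It uses the bound
$$\|\mathcal A(\mathbf W)\|_2\le K\|\mathbf W\|_F\quad\text{whenever }\mathrm{rank}\,\mathbf W\le2r,\tag{5}$$
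where $K$ is the absolute constant of Section II-C.

*Lemma 2:* Assume (5). Let $\mathbf Z_0\in\mathcal M$ satisfy $\sigma_r(\mathbf Z_0)\ge\sigma_r$ and
$$\sigma_{\min}(\mathcal A|_{T_{Z_0}})\ge\theta,\qquad\|\mathcal A(\mathbf Z_0-\mathbf U)\|_2\le\delta,$$
where $0<\theta\le1$ and $0<\delta\le c\theta^2$ for a sufficiently small $c$. Then there is a stationary point $\mathbf Z$ with $\|\mathbf Z-\mathbf Z_0\|_F\le12\delta/\theta$, $\sigma_r(\mathbf Z)\ge\sigma_r/2$, $\|\mathbf y\|_2\le\delta$ and $\|\mathbf H\|<\lambda_{\min}(\mathbf G)$.

*Proof:* Use the graph (2) at $\mathbf Z_0$ over the ball $\|\mathbf E\|_F\le\rho$, where $\rho=6\delta/\theta\le6c\theta$. On its boundary, (3) and (5) show that the residual is at least
$$\theta\rho-K\rho^2/\sigma_r-\delta\ge2\delta.$$
Hence $f$ has an interior minimizer $\mathbf Z$, whose residual is at most $\delta$. It satisfies $\|\mathbf Z-\mathbf Z_0\|_F\le2\rho$ and $\sigma_r(\mathbf Z)\ge\sigma_r/2$.

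Each tangent vector at $\mathbf Z$ has the form $\mathbf W+dN(\mathbf E)\mathbf W$ with $\mathbf W\in T_{Z_0}$. Therefore,
$$\sigma_{\min}(\mathbf J)\ge\frac{\theta-CK\rho}{1+C\rho}\ge\frac\theta2.$$
On the other hand, (4) and (5) give $\|\mathbf H\|\le2K\delta/\sigma_r<\theta^2/4$. ■

### C. Probabilistic Facts

*1) Smallest Singular Value:* On any given $D$-dimensional subspace, the smallest singular value of $\mathcal A$ is w.h.p. at least $1-(1+\epsilon)^{-1/2}-o(1)$ [19]. This exceeds $\epsilon/4$.

*2) Restricted Norm:* For an absolute constant $K$, (5) holds w.h.p. To see this, append independent measurements until their number is a sufficiently large multiple of $nr$, and apply the restricted isometry property [3]. The same holds for uniformly distributed entries.

*3) Concentration:* If $h(\mathcal A)$ is 1-Lipschitz in the Frobenius norm of $\mathcal A$, then $\mathbb P(|h-\mathbb Eh|\ge x)\le2e^{-Lx^2/2}$ [20].

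*4) Random Frames:* Let $\mathbf P,\mathbf P'\in\mathbb R^{k\times r}$ have orthonormal columns, with $k\ge2r$, $\mathbf P$ uniformly distributed and $\mathbf P'$ fixed. Put $\mathbf S=\mathbf P^\top\mathbf P'$. Then $\det(\mathbf I-\mathbf S^\top\mathbf S)$ is distributed as a product of independent $\mathrm{Beta}(\frac{k-r-i+1}2,\frac r2)$ variables, $i=1,\dots,r$ [21]. The formula for Beta moments gives
$$\mathbb E\det(\mathbf I-\mathbf S^\top\mathbf S)^{-(k-2r)/2}\le Ck^{r^2/2}.\tag{6}$$

## III. Existence of Spurious Attractors

We first construct a family of matrices at a given distance from $\mathbf U$ and bound the correlations between their residuals. We then show that many members of the family satisfy the hypotheses of Lemma 2.

### A. A Family of Candidates

Choose orthonormal bases in which $\mathbf U=\mathrm{diag}(\boldsymbol\Sigma,\mathbf 0)$, and fix $t>0$. Let $\mathbf B=\mathrm{diag}(\beta_1,\dots,\beta_r)$, where $\beta_a>0$ solves $2\beta_a^2+\beta_a^4/\sigma_a^2=t^2$. For $\mathbf P,\mathbf Q\in\mathbb R^{(n-r)\times r}$ with orthonormal columns, define the *candidate*
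$$\mathbf Z=\begin{bmatrix}\boldsymbol\Sigma&\mathbf B\mathbf Q^\top\\ \mathbf P\mathbf B&\mathbf P\mathbf B^2\boldsymbol\Sigma^{-1}\mathbf Q^\top\end{bmatrix},\qquad \mathbf V=\frac{\mathbf Z-\mathbf U}{t\sqrt r}.\tag{7}$$
Then $\mathbf Z\in\mathcal M$, $\sigma_r(\mathbf Z)\ge\sigma_r$ and $\|\mathbf V\|_F=1$. Let $\mu$ be the law of the candidate for independent uniform $\mathbf P$ and $\mathbf Q$. Define
$$\tau=\frac{\sqrt{1+t^2}-1}{\sqrt{1+t^2}+1},\qquad\Phi(t)=\tfrac12\log(1+\tau).\tag{8}$$
The number $\tau_a=\beta_a^4/(\sigma_a^2t^2)$ is given by the formula for $\tau$ with $t/\sigma_a$ in place of $t$. Hence $\tau_a\ge\tau$.

For any $\mathbf Z\in\mathcal M\setminus\{\mathbf U\}$, let
$$\alpha(\mathbf Z)=\|\mathcal P_{T_Z^\perp}\mathbf U\|_F\,/\,\|\mathbf Z-\mathbf U\|_F$$
denote the sine of the angle between $\mathbf Z-\mathbf U$ and $T_Z$. A candidate and $\mathbf U$ decompose simultaneously into $r$ blocks of size $2\times2$. The first block contributes a component of norm $\beta_1^2/(1+\beta_1^2)=1-(1+t^2)^{-1/2}$ to $\mathcal P_{T_Z^\perp}\mathbf U$. This is at least $\min\{t^2,1\}/4$, so every candidate satisfies
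$$\alpha(\mathbf Z)\ge\frac{\min\{t,1/t\}}{4\sqrt r}.\tag{9}$$

*Lemma 3:* For two candidates, let $\xi=\langle\mathbf V,\mathbf V'\rangle$, $\mathbf S=\mathbf P^\top\mathbf P'$, $\mathbf R=\mathbf Q^\top\mathbf Q'$ and
$$u=1-\frac{\|\mathbf S\|_F^2+\|\mathbf R\|_F^2}{2r}\in[0,1].$$
Then
$$1-\xi^2\ge u\,(1+\tau(1-u)),\qquad u\le\|\mathbf V-\mathbf V'\|_F^2.\tag{10}$$
Moreover, with $D_0=2r(n-3r)=D-O(1)$,
$$\iint u^{-D_0/2}\,d\mu\,d\mu\le Cn^{r^2}.\tag{11}$$

*Proof:* From (7),
$$r\xi=\sum_a\frac{1-\tau_a}2(S_{aa}+R_{aa})+\sum_{a,b}\sqrt{\tau_a\tau_b}\,S_{ab}R_{ab}.$$
Define $q_a\in[0,1]$ by $q_a^2=\frac14\sum_b(S_{ab}^2+S_{ba}^2+R_{ab}^2+R_{ba}^2)$. Then $|S_{aa}+R_{aa}|\le2q_a$. Also,
$$\sum_{a,b}\sqrt{\tau_a\tau_b}\,|S_{ab}R_{ab}|\le\frac14\sum_{a,b}(\tau_a+\tau_b)(S_{ab}^2+R_{ab}^2)=\sum_a\tau_aq_a^2.$$
The mean of the $q_a^2$ is $q^2$, where $q=\sqrt{1-u}$. Using $\tau_a\ge\tau$ and the Cauchy–Schwarz inequality, we obtain
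$$|\xi|\le\frac1r\sum_a\big((1-\tau_a)q_a+\tau_aq_a^2\big)\le(1-\tau)q+\tau q^2.$$
By convexity, $\xi^2\le(1-\tau)q^2+\tau q^4$, which is the first inequality in (10). The second follows from $u\le1-\xi^2\le2(1-\xi)$.

Finally, the arithmetic-geometric mean inequality gives $u^{2r}\ge\det(\mathbf I-\mathbf S^\top\mathbf S)\det(\mathbf I-\mathbf R^\top\mathbf R)$. Applying (6) twice with $k=n-r$ gives (11). ■

### B. Counting the Attractors

*Theorem 1:* Fix $\epsilon\le\epsilon_0$, $0<t\le1/\epsilon$ and $0<\eta\le\epsilon^6$. Assume that
$$\gamma=\Phi(t)-\epsilon\log(1/\eta)-\epsilon>0.$$
Then w.h.p. Newton's method has at least $e^{\gamma D}$ spurious attractors $\mathbf Z$ such that $\sigma_r(\mathbf Z)\ge\sigma_r/2$ and
$$\left|\frac{\|\mathbf Z-\mathbf U\|_F}{t\sqrt r}-1\right|\le\epsilon,\qquad\|\mathcal A(\mathbf Z-\mathbf U)\|_2\le4\eta\,\|\mathbf Z-\mathbf U\|_F.$$

*Proof:* Since $\Phi(t)\le t^2/8$, we have $t\ge\sqrt\epsilon$. Hence (9) gives $\alpha\ge\epsilon/(4\sqrt r)$ for all candidates. Put $\theta=\epsilon^2/(32\sqrt r)$, and call a candidate *good* if
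$$\|\mathcal A(\mathbf V)\|_2\le2\eta\quad\text{and}\quad\sigma_{\min}(\mathcal A|_{T_Z})\ge2\theta.$$
Give each candidate the weight
$$w(\mathbf V)=(1+\eta^{-2})^{L/2}\exp\!\big(-L\|\mathcal A(\mathbf V)\|_2^2/(2\eta^2)\big),$$
which has mean one, and let $I=\int_{\rm good}w\,d\mu$.

*1) First Moment:* Reweight the law of $\mathcal A$ by $w(\mathbf V)$. The new law is that of $\mathcal A_0\circ\mathcal S$. Here $\mathcal A_0$ has the original law, and $\mathcal S$ multiplies $\mathbf V$ by $\eta/\sqrt{1+\eta^2}$ and fixes its orthogonal complement. In particular, $\|\mathcal A(\mathbf V)\|_2\le2\eta$ w.h.p. under the new law.

For $\mathbf W\in T_Z$ we have $\langle\mathbf W,\mathbf V\rangle^2\le(1-\alpha^2)\|\mathbf W\|_F^2$, and therefore $\|\mathcal S\mathbf W\|_F\ge\alpha\|\mathbf W\|_F$. Applying Fact 1 to the subspace $\mathcal ST_Z$ gives $\sigma_{\min}(\mathcal A|_{T_Z})\ge\alpha\epsilon/4\ge2\theta$ w.h.p. Both estimates are uniform over the candidates. Hence $\mathbb EI=1-o(1)$.

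*2) Second Moment:* A two-dimensional Gaussian integral gives
$$\mathbb E\,w(\mathbf V)w(\mathbf V')=\Big(1-\frac{\xi^2}{(1+\eta^2)^2}\Big)^{-L/2}.\tag{12}$$
The base in (12) is at least $u(1+\tau(1-u))$ by (10). It is also at least $1-(1+\eta^2)^{-2}\ge\eta^2$, and hence at least $\max\{u,\eta^2\}$. Split $L=D_0+(L-D_0)$, and use the first bound for $D_0$ and the last for $L-D_0=\epsilon D_0+o(D)$. Uniformly over pairs,
$$\mathbb E\,w(\mathbf V)w(\mathbf V')\le u^{-D_0/2}\,e^{-D_0\psi(u)/2+o(D)},\tag{13}$$
where
$$\psi(u)=\log(1+\tau(1-u))+\epsilon\log\max\{u,\eta^2\}.$$
For $u\le\epsilon$ we have
$$\psi(u)\ge\log(1+\tau)-\epsilon-2\epsilon\log(1/\eta)=2\gamma+\epsilon.$$
On $[\eta^2,1]$, the function $\psi$ is concave, with $\psi(\eta^2)>0$ and $\psi(1)=0$. Thus $\psi\ge0$ on all of $[0,1]$.

Let $I_0$ be the integral of $w(\mathbf V)w(\mathbf V')$ over pairs with $\|\mathbf V-\mathbf V'\|_F^2\le\epsilon$. From (10), (11) and (13),
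$$\mathbb EI^2\le e^{o(D)},\qquad\mathbb EI_0\le e^{-(\gamma+\epsilon/2)D+o(D)}.$$

*3) Many Separated Candidates:* The Paley–Zygmund inequality gives $\mathbb P(I\ge1/2)\ge e^{-o(D)}$. Markov's inequality gives $\mathbb P(I_0>e^{-\gamma D}/4)\le e^{-\epsilon D/2+o(D)}$. Hence, with probability at least $e^{-o(D)}$, we have both $I\ge1/2$ and $I_0\le e^{-\gamma D}/4$.

On this event, take a maximal set of good candidates whose matrices $\mathbf V$ are pairwise at least $\sqrt\epsilon/2$ apart, and let $m$ be its size. Assigning each good candidate to a nearest member gives $m$ cells of diameter at most $\sqrt\epsilon$. The Cauchy–Schwarz inequality gives $I^2\le mI_0$, so $m\ge e^{\gamma D}$.

*4) Amplification:* Let $\mathcal G$ be the set of operators that have at least $e^{\gamma D}$ good candidates separated in this way. Let $h(\mathcal A)$ be the Frobenius distance from $\mathcal A$ to $\mathcal G$. Since $\mathbb P(h=0)\ge e^{-o(D)}$, Fact 3 gives $\mathbb Eh=o(1)$, and then $h=o(1)$ w.h.p. Therefore, w.h.p. there are at least $e^{\gamma D}$ separated candidates with
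$$\|\mathcal A(\mathbf V)\|_2\le3\eta,\qquad\sigma_{\min}(\mathcal A|_{T_Z})\ge\theta.$$

Apply Lemma 2 to each of them with $\delta=3\eta t\sqrt r\le3\sqrt r\,\epsilon^5$, which is at most $c\theta^2$ for small $\epsilon$. Each candidate moves by at most $12\delta/\theta\le C\epsilon^4t\sqrt r\le\epsilon t\sqrt r$. The resulting points are therefore distinct and satisfy the stated bounds. By Lemmas 1 and 2, they are spurious attractors. ■

*Corollary 1:* Fix $\epsilon\le\epsilon_0$. Each of the following holds w.h.p.

(a) For fixed $x$ with $9\sqrt{r\epsilon\log(1/\epsilon)}\le x\le1/2$, at least $e^{cx^2D}$ spurious attractors lie within Frobenius distance $x$ of $\mathbf U$. In particular, the convergence radius is at most $9\sqrt{r\epsilon\log(1/\epsilon)}$.

(b) At least $\exp\big((\frac12\log2-7\epsilon\log(1/\epsilon))D\big)$ spurious attractors have their nonzero singular values in $[\epsilon^2,\epsilon^{-2}]$.

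(c) Some spurious attractor satisfies $\|\mathbf Z-\mathbf U\|_F\ge\frac12\|\mathbf U\|_F$ and $\|\mathcal A(\mathbf Z-\mathbf U)\|_2\le Ce^{-1/(20\epsilon)}$.

*Proof:* For (a), take $\eta=\epsilon^6$ and $t=x/((1+\epsilon)\sqrt r)$. Then $64\epsilon\log(1/\epsilon)\le t^2\le1/4$. In this range $\Phi(t)\ge t^2/10$, so $\gamma\ge t^2/400$ for small $\epsilon$. The bound on the radius follows because each attractor captures an open set of starts.

For (b), take $\eta=\epsilon^6$ and $t=1/\epsilon$, and use $\Phi(1/\epsilon)\ge\frac12\log2-\epsilon/2$. For (c), take $t=1$ and $\eta=e^{-1/(20\epsilon)}$, and use $\Phi(1)>0.07$. ■

*Remark 1:* Distances in [1] are measured between factors. The canonical factors are $\mathbf Y=\mathbf Z(1:r,:)$ and $\mathbf X=\mathbf Z\mathbf Y^\dagger$. If the canonical factor $\mathbf X$ of $\mathbf U$ has bounded norm, the two distances are comparable near $\mathbf U$, and the same order bounds the radius in $\mathbf z$.

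## IV. Converse Bounds

Call a stationary point $\mathbf Z\ne\mathbf U$ *stable* if $\mathbf G+\mathbf H\succeq0$. All spurious attractors and all spurious local minima of $f$ on $\mathcal M$ are stable. We bound the expected number of stable points per unit volume, and then integrate. Let $\omega_D=e^{o(D)}(2\pi e/D)^{D/2}$ denote the area of the unit sphere in $\mathbb R^D$.

*Lemma 4:* Fix $\kappa\ge1$. For large $n$, the expected number of stable points in any Borel set $\mathcal B\subset\{\mathbf Z\in\mathcal M:\sigma_r(\mathbf Z)\ge1/\kappa\}$ is at most
$$\Big(\frac C\epsilon\Big)^{s/2}\int_{\mathcal B}\frac{\alpha(\mathbf Z)^{s-1}}{\omega_D\,\|\mathbf Z-\mathbf U\|_F^D}\,d\mathrm{vol}(\mathbf Z).\tag{14}$$

*Proof:* Write $\mathbf Z-\mathbf U=\mathbf v+\mathbf v_\perp$, with $\mathbf v\in T_Z$ and $\mathbf v_\perp\in T_Z^\perp$. Put $\nu=\|\mathbf v_\perp\|_F\le\sqrt r$. By Lemma 1, we may restrict attention to $\nu>0$ and injective $\mathbf J$. There the gradient $\mathbf J^\top\mathbf y$ is a submersion as a function of $\mathcal A$, so the Kac–Rice formula follows from the coarea formula [22, Ch. 13].

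Given $\mathbf J$, the gradient is Gaussian with mean $\mathbf G\mathbf v$ and covariance $\nu^2\mathbf G/L$. Hence the expected number of stable points per unit volume is
$$\Big(\frac L{2\pi\nu^2}\Big)^{D/2}\mathbb E\Big[(\det\mathbf G)^{1/2}e^{-L\|\mathbf J\mathbf v\|_2^2/(2\nu^2)}\,\Delta\Big],\qquad\Delta=\frac{\det(\mathbf G+\mathbf H)}{\det\mathbf G}\,\mathbf 1_{\{\mathbf G+\mathbf H\succeq0\}},\tag{15}$$
where $\mathbf H$ has its conditional law given $\mathbf J$ and $\mathbf J^\top\mathbf y=\mathbf 0$.

Under this conditioning, $\mathbf y$ is the projection of $\mathcal A(\mathbf v_\perp)$ onto the orthogonal complement of the range of $\mathbf J$. Thus $\|\mathbf y\|_2^2=\nu^2\zeta/L$ with $\zeta\sim\chi_s^2$, and
$$\boldsymbol\Xi=\frac\zeta L\,\mathbf v_\perp+\frac{\nu\sqrt\zeta}L\,\boldsymbol\Xi_0.\tag{16}$$
Here $\boldsymbol\Xi_0$ is standard Gaussian on the complement of $\mathbf v_\perp$ in $T_Z^\perp$, and $\mathbf J,\zeta,\boldsymbol\Xi_0$ are independent.

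We absorb the two weights in (15) into the law of $\mathbf J$. Choose an orthonormal basis of $T_Z$ whose first vector is parallel to $\mathbf v$. The exponential weight has mean $\alpha^L$ and scales the first column of $\mathbf J$ by $\alpha$. The determinant weight then raises the Wishart degrees of freedom from $L$ to $L+1$. Therefore, (15) equals
$$\frac{\Gamma(\frac{L+1}2)}{\pi^{D/2}\,\Gamma(\frac{s+1}2)}\cdot\frac{\alpha^{s+1}}{\|\mathbf Z-\mathbf U\|_F^D}\cdot\tilde{\mathbb E}\Delta.\tag{17}$$
Under $\tilde{\mathbb E}$, we have $L\mathbf G=\boldsymbol\Lambda\mathbf W\boldsymbol\Lambda$, where $\boldsymbol\Lambda=\mathrm{diag}(\alpha,1,\dots,1)$ and $\mathbf W$ is standard Wishart with $L+1$ degrees of freedom.

It remains to bound $\tilde{\mathbb E}\Delta$. Put $\mathbf F=(\mathbf G+\epsilon^2\mathbf I)^{-1}$. Every positive semidefinite $D\times D$ matrix $\mathbf A$ satisfies $\det\mathbf A\le e^{\mathrm{tr}\mathbf A-D}$. Apply this to $\mathbf F^{1/2}(\mathbf G+\mathbf H)\mathbf F^{1/2}$. Since $\mathrm{tr}(\mathbf F\mathbf G)\le D$,
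$$\Delta\le\det(\mathbf I+\epsilon^2\mathbf G^{-1})\;e^{\mathrm{tr}(\mathbf F\mathbf H)}.\tag{18}$$

By (4), $\mathbf H$ is the direct sum of a zero block and the $r$ blocks
$$\frac1{\sigma_a(\mathbf Z)}\begin{bmatrix}\mathbf 0&\boldsymbol\Xi\\ \boldsymbol\Xi^\top&\mathbf 0\end{bmatrix}.$$
The first term of (16) has rank at most $r$, so it contributes at most $2r^2\kappa\nu\zeta/(L\epsilon^2)$ to $\mathrm{tr}(\mathbf F\mathbf H)$. Given $\mathbf G$ and $\zeta$, the second term contributes a centered Gaussian of variance at most
$$2r\kappa^2\,\|\mathbf F\|_F^2\,\nu^2\zeta/L^2\le2r^2\kappa^2\zeta/(L\epsilon^4).$$
Hence, for some $b$ independent of $n$ and $\mathbf Z$,
$$\tilde{\mathbb E}\big[e^{\mathrm{tr}(\mathbf F\mathbf H)}\mid\mathbf G\big]\le\mathbb Ee^{b\zeta/L}=(1-2b/L)^{-s/2}=O(1).$$

A principal $j\times j$ minor of $\mathbf W^{-1}$ is distributed as the reciprocal of a product of independent $\chi^2$ variables with $s+2,\dots,s+j+1$ degrees of freedom [21]. Its mean is therefore at most $s^{-j}$. Expanding in principal minors gives, for large $n$,
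$$\tilde{\mathbb E}\det(\mathbf I+\epsilon^2\mathbf G^{-1})\le\alpha^{-2}(1+\epsilon^2L/s)^D\le\alpha^{-2}e^{3s}.$$

By Stirling's formula, the first factor of (17) equals $e^{o(D)}\omega_D^{-1}(L/D)^{D/2}(L/s)^{s/2}$. Combining these estimates, and absorbing $e^{o(D)}$ into $C^{s/2}$, gives (14). ■

*Lemma 5:* Fix $\kappa\ge1$. Uniformly for $x$ in a compact subset of $(0,\infty)$,
$$\mathrm{vol}\{\mathbf Z\in\mathcal M:\|\mathbf Z-\mathbf U\|_F\le x,\ \sigma_1(\mathbf Z)\le\kappa\}\le e^{o(D)}\,2^{D/2}\,\omega_D\,x^D.$$

*Proof:* Write $\mathbf Z=\mathbf P\mathbf F\mathbf Q^\top$, where now $\mathbf P,\mathbf Q\in\mathbb R^{n\times r}$ are orthonormal bases of the column and row spaces, and $\mathbf F\in\mathbb R^{r\times r}$. The volume element is $|\det\mathbf F|^{2(n-r)}d\mathbf F$ times the volume elements of two Grassmannians. Each Grassmannian has volume $e^{o(D)}(2\pi e/n)^{nr/2}$.

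Let $\mathbf P_0$ be an orthonormal basis of the column space of $\mathbf U$, and put $\mathbf S=\mathbf P_0^\top\mathbf P$. If $\|\mathbf Z-\mathbf U\|_F\le x$, then $\|(\mathbf I-\mathbf P_0\mathbf P_0^\top)\mathbf P\mathbf F\|_F\le x$. The arithmetic-geometric mean inequality gives
$$\det(\mathbf I-\mathbf S^\top\mathbf S)\le d,\qquad d=(x^2/r)^r/(\det\mathbf F)^2.$$
By (6) and Markov's inequality, this confines $\mathbf P$ to a fraction at most $Cn^{r^2/2}d^{(n-2r)/2}$ of its Grassmannian. The same holds for $\mathbf Q$. The volume is therefore at most
$$e^{o(D)}\Big(\frac{2\pi e}n\Big)^{nr}\Big(\frac{x^2}r\Big)^{r(n-2r)}\int_{\|\mathbf F\|\le\kappa}|\det\mathbf F|^{2r}\,d\mathbf F.$$
The integral does not depend on $n$, and $D=2nr-r^2$. This gives the claim. ■

*Theorem 2:* Fix $\epsilon\le\epsilon_0$. Each of the following holds w.h.p.

(a) No stable point lies within Frobenius distance $c\sqrt\epsilon$ of $\mathbf U$.

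(b) For fixed $0<x\le\sigma_r/2$, at most $e^{Cx^2D}$ stable points lie within distance $x$.

(c) For fixed $\kappa\ge1$, at most $\exp\big((\frac12\log2+\epsilon\log(1/\epsilon))D\big)$ stable points have their nonzero singular values in $[1/\kappa,\kappa]$.

*Proof:* From $\mathbf U=\mathbf U\mathbf U^\dagger\mathbf U$ we get
$$\mathcal P_{T_Z^\perp}\mathbf U=\mathcal P_{T_Z^\perp}\big[(\mathbf Z-\mathbf U)\mathbf U^\dagger(\mathbf Z-\mathbf U)\big].$$
Hence $\alpha(\mathbf Z)\le\|\mathbf Z-\mathbf U\|_F/\sigma_r$.

The part of $\mathcal M$ within distance $x\le\sigma_r/2$ of $\mathbf U$ lies on the graph (2) at $\mathbf U$. There, (3) gives $\|\mathbf E\|_F\le\|\mathbf Z-\mathbf U\|_F\le2\|\mathbf E\|_F$, and the volume element is at most $(1+Cx^2)^{D/2}d\mathbf E$. In polar coordinates, (14) is at most
$$\Big(\frac C\epsilon\Big)^{s/2}e^{Cx^2D}\int_0^x\Big(\frac{2\rho}{\sigma_r}\Big)^{s-1}\frac{d\rho}\rho\le\frac1x\Big(\frac{Cx^2}\epsilon\Big)^{s/2}e^{Cx^2D}.$$
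For $x=c\sqrt\epsilon$ with $c$ small, this tends to zero, which proves (a). For general $x$, use $\log(Cx^2/\epsilon)\le Cx^2/\epsilon$ and Markov's inequality to obtain (b).

For (c), by (a) it suffices to consider $c\sqrt\epsilon\le\|\mathbf Z-\mathbf U\|_F\le(\kappa+1)\sqrt r$. Divide this range into $O(D)$ shells whose radii have ratio $1+1/D$. Lemmas 4 and 5, with $\alpha\le1$, bound the expected count by
$$e^{o(D)}\,2^{D/2}\,(C/\epsilon)^{s/2}.$$
Markov's inequality gives (c) for small $\epsilon$. ■

*Corollary 2:* Fix $\epsilon\le\epsilon_0$. Let $d_*$ be the Frobenius distance from $\mathbf U$ to the nearest spurious attractor. Let $N_*$ be the number of spurious attractors with nonzero singular values in $[\epsilon^2,\epsilon^{-2}]$. Then w.h.p.
$$c\sqrt\epsilon\le d_*\le9\sqrt{r\epsilon\log(1/\epsilon)},\qquad\Big|\frac{\log N_*}D-\frac{\log2}2\Big|\le7\epsilon\log(1/\epsilon).$$

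*Proof:* Combine Corollary 1 and Theorem 2. ■

## V. Extensions

### A. Uniform Measurements

The sensing experiments of [1] draw the nonzero entries of $\mathbf M_i$ uniformly from $[-1,1]$. We treat the dense case of this model. A common scaling of the $\mathbf M_i$ does not change (1), so we normalize the entries to have variance $1/L$.

*Theorem 3:* Theorem 1 and Corollary 1 remain true when the entries of the $\mathbf M_i$ are i.i.d. uniform on $[-\sqrt{3/L},\sqrt{3/L}]$.

*Proof:* Lemma 1 uses only absolute continuity, and Fact 2 covers this distribution. A uniform variable is a Lipschitz function of a Gaussian variable, so Fact 3 holds with a different absolute constant. It remains to check the two moment estimates.

Embedded in $\mathbb R^n$, each column of $\mathbf P$ or $\mathbf Q$ in (7) is uniform on the unit sphere of an $(n-r)$-dimensional subspace. After discarding candidates of $\mu$-measure $o(1)$, all entries of $\mathbf V$ in the original coordinates are therefore $O(n^{-1/3})$. Normalize each $w(\mathbf V)$ by its exact mean.

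Let $\mathbf a=\sqrt L\,\mathbf M_1$ and $\phi(x)=e^{-x^2/(2\eta^2)}$. For unit $\mathbf W$, consider the functions
$$\phi(\langle\mathbf a,\mathbf V\rangle),\qquad\phi(\langle\mathbf a,\mathbf V\rangle)\phi(\langle\mathbf a,\mathbf V'\rangle),\qquad\langle\mathbf a,\mathbf W\rangle^2\phi(\langle\mathbf a,\mathbf V\rangle).$$
Replace the entries of $\mathbf a$ by Gaussians one at a time. Every term in a third derivative with respect to $a_{ij}$ contains a factor $V_{ij}$ or $V'_{ij}$. By Taylor's formula, each expectation changes by
$$O\Big(\sum_{i,j}(|V_{ij}|+|V'_{ij}|)\,(V_{ij}^2+V_{ij}'^2+W_{ij}^2)\Big)=o(1).$$
The first two expectations are bounded away from zero. Hence (12) holds up to a factor $e^{o(D)}$, which suffices for the second moment.

After reweighting by $w(\mathbf V)$, the $\sqrt L\,\mathbf M_i$ are independent, symmetric and log-concave. By the estimate for the third function, their covariance is within $o(1)$ in operator norm of its Gaussian counterpart. In particular, $\|\mathcal A(\mathbf V)\|_2\le2\eta$ w.h.p. by Chebyshev's inequality.

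For $L$ i.i.d. isotropic log-concave vectors in $\mathbb R^D$, the smallest eigenvalue of the sample covariance converges in probability to $(1-(1+\epsilon)^{-1/2})^2$ [23]. After whitening on $T_Z$, this gives $\sigma_{\min}(\mathcal A|_{T_Z})\ge\alpha\epsilon/4$ w.h.p. The statement holds along every sequence of candidates, and hence uniformly. Thus $\mathbb EI=1-o(1)$, and the rest of the proof is unchanged. ■

### B. Alternating Minimization

A sweep of alternating minimization minimizes $f(\mathbf X\mathbf Y)$ over unconstrained $\mathbf X$ and then over $\mathbf Y$.

*Corollary 3:* Every spurious attractor has a neighborhood in $\mathcal M$ from which alternating minimization converges to it.

*Proof:* Each half-step minimizes $f$ over a subspace of the current tangent space. Near the attractor, $\mathcal A$ is injective on these subspaces. Hence the sweep is continuous there, fixes the attractor, and does not increase $f$.

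Since the minimum is nondegenerate, a sufficiently small compact sublevel neighborhood is invariant and contains no other stationary point. At a limit point of the iterates, a sweep does not decrease $f$, so by uniqueness neither half-step moves that point. The two subspaces span the tangent space. The limit point is therefore stationary, and it equals the attractor. ■

## VI. Conclusions

We have bounded how far the convergence guarantees of Newton's method can be improved near the information-theoretic bound. For square matrices of fixed rank and singular values, observed through $(1+\epsilon)D$ Gaussian measurements with $\epsilon$ small, the convergence radius is w.h.p. $O(\sqrt{\epsilon\log(1/\epsilon)})$. The obstruction is an exponentially large set of wrong attractors. We located the nearest one up to a factor of order $\sqrt{\log(1/\epsilon)}$, and we determined the leading exponent of their number in a compact range of singular values. Some of them fit the data to an accuracy exponentially small in $1/\epsilon$, so a small residual is weak evidence of recovery in this regime.

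Several questions remain open. Theorem 2 excludes nearby attractors, but not iterates that leave the neighborhood, so we have not determined the order of the convergence radius itself. We have not computed the largest admissible $\epsilon_0$. Finally, our proofs do not cover growing rank, sparse measurement matrices, or the sampling of individual entries.

## References

[1] M. Ashraphijuo, X. Wang, and J. Zhang, "Low-rank data completion with very low sampling rate using Newton's method," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[3] E. J. Candès and Y. Plan, "Tight oracle bounds for low-rank matrix recovery from a minimal number of random measurements," 2010, arXiv:1001.0339.

[4] P. Jain, P. Netrapalli, and S. Sanghavi, "Low-rank matrix completion using alternating minimization," in *Proc. ACM Symp. Theory Comput.*, 2013.

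[5] P. Zilber and B. Nadler, "GNMR: A provable one-line algorithm for low rank matrix recovery," *SIAM J. Math. Data Sci.*, vol. 4, 2022.

[6] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," 2026, arXiv:2609.17048.

[7] Y. C. Eldar, D. Needell, and Y. Plan, "Unicity conditions for low-rank matrix recovery," 2011, arXiv:1103.5479.

[8] S. Bhojanapalli, B. Neyshabur, and N. Srebro, "Global optimality of local search for low rank matrix recovery," in *Proc. Adv. Neural Inf. Process. Syst.*, 2016.

[9] R. Ge, C. Jin, and Y. Zheng, "No spurious local minima in nonconvex low rank problems: A unified geometric analysis," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[10] R. Y. Zhang, C. Josz, S. Sojoudi, and J. Lavaei, "How much restricted isometry is needed in nonconvex matrix recovery?" in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

[11] B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, "Factorization approach for low-complexity matrix completion problems: Exponential number of spurious solutions and failure of gradient methods," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2022.

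[12] P. Breiding and N. Vannieuwenhoven, "Sensitivity of low-rank matrix recovery," 2021, arXiv:2103.00531.

[13] M. Shub and S. Smale, "Complexity of Bezout's theorem II: Volumes and probabilities," in *Computational Algebraic Geometry*. Birkhäuser, 1993.

[14] A. Auffinger, G. Ben Arous, and J. Černý, "Random matrices and complexity of spin glasses," *Commun. Pure Appl. Math.*, vol. 66, 2013.

[15] A. Maillard, G. Ben Arous, and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," in *Proc. Math. Sci. Mach. Learn.*, 2020.

[16] A. Montanari and E. Subag, "Solving overparametrized systems of random equations: I. Model and algorithms for approximate solutions," 2023, arXiv:2306.13326.

[17] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, vol. 81, 1990.

[18] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

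[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[21] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[22] L. Blum, F. Cucker, M. Shub, and S. Smale, *Complexity and Real Computation*. Springer, 1998.

[23] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probab. Theory Related Fields*, vol. 170, 2018.
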